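# Sharp Bounds in Duration Models with Endogenous Censoring and Discrete Covariates: A Devil's Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaguchi (2021) bounds the coefficients of a nonparametric transformation model under arbitrary endogenous censoring. With discrete covariates, his bounds stick to the covariate grid. We ask whether the sharp bounds stick too. For an integer-valued covariate, a binary treatment, and a nonparametric class of data distributions with early dropout, we find the sharp bounds exactly: they are the rotation numbers of two explicit circle maps. They shrink to the true coefficient as censoring vanishes, but along a devil's staircase. At almost every censoring rate both bounds are rational, and no sufficiently small total variation perturbation of the data distribution moves them. We give a confidence set that is valid in finite samples under any censoring mechanism. At almost every censoring rate its endpoints equal the sharp bounds exactly, with probability exponentially close to one. Yet when all censoring occurs at entry, the minimax rate for estimating the bounds is $1/\log n$, even if only the censoring rate is unknown.

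## 1 Introduction

Studies of unemployment spells and survival times lose participants, often for reasons related to the duration under study. Their covariates are also often discrete, such as age in years and a treatment indicator. Worst-case bounds show what such data reveal without assumptions on why participants leave.

We study these bounds in the transformation model
$$Y^*=\Lambda(X'\beta_0+U),\tag{1.1}$$
where $\Lambda$ is an unknown monotone function and $U$ is independent of $X$, with unknown distribution. Sakaguchi (2021) lets censoring depend arbitrarily on $(X,U)$ and derives an outer set $B_I$ for $\beta_0$ from pairwise rank comparisons. His numerical examples have one covariate on a grid and one binary covariate. In such a design the endpoints of $B_I$ lie on the grid, and they jump as censoring increases. He notes that the sharp identified set is unknown without a full-support covariate.

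How do the sharp bounds move with the censoring rate? Durations are continuous, so one might expect a smooth response once all their information is used. We show that this expectation is wrong. For a class of data distributions that includes the Cox, log-normal and proportional odds models with dropout at entry, we obtain three results.

First, the sharp bounds on the treatment coefficient are rotation numbers of circle maps built from the observed distributions. The distance between them is of the order of the censoring rate, whereas $B_I$ always contains a whole grid cell.

Second, the grid leaves its mark at every scale. Each bound stays at every rational number in its range for an interval of censoring rates, and these intervals have full Lebesgue measure. Inside them, the bounds are constant on a total variation neighborhood of the data distribution.

Third, a confidence set with finite-sample coverage recovers the bounds without error at almost every censoring rate. Nevertheless, no estimator attains a polynomial rate uniformly.

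This paper is most closely related to Sakaguchi (2021), who builds on Han (1987) and Chen (2002). Szydłowski (2019) obtains a sharp set for a parametric mixed proportional hazard model, and Honoré and Hu (2020) do so for a linear model with a structured selection equation. Willems, Beyhum and Van Keilegom (2025) combine a known link with the bounds of Peterson (1976). We know of no earlier explicit sharp bounds under endogenous censoring with both $\Lambda$ and the error distribution unknown. In binary choice models with discrete regressors, the identified set is typically locally constant because it depends on finitely many signs (Komarova, 2013; see also Khan, Komarova and Nekipelov, 2026). Here it varies continuously and its endpoints pass through a continuum of values.

Several of our tools are borrowed. The cycle inequalities of Section 2.2 are censored versions of the cancellation conditions of Scott (1964); Shi, Shum and Song (2018) use related inequalities. D'Haultfœuille and Février (2015) and Torgovitsky (2015) iterate quantile maps for identification. Constructing a latent distribution from an envelope of observed densities appears in Kitagawa (2021). The prevalence of rational rotation numbers for circle maps with a corner is due to Khanin and Vul (1991). We verify it for our family using Dzhalilov and Khanin (1998) and an idea of Tsujii (1992). Our contribution is to show that such maps determine the sharp bounds, and to derive the statistical consequences.

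Section 2 presents the identification results, Section 3 treats inference, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Model and Identification

Section 2.1 defines the sharp set, and Section 2.2 gives outer bounds for any data distribution. Section 2.3 computes the sharp bounds. Section 2.4 describes their dependence on censoring.

### 2.1 Model

In (1.1), $\Lambda:\mathbb R\to(0,\infty)$ is nondecreasing and nonconstant, and $X$ has finite support $\mathcal X\subset\mathbb R^k$. The coefficient lies in $B=\{-1,1\}\times\mathbb R^{k-1}$. For a censoring time $C\in[0,\infty]$, we observe $X$, $Y_0=\min\{Y^*,C\}$ and $D=I[Y^*\le C]$. Write
$$L_x(y)=P(Y_0\le y,D=1\mid X=x),\qquad H_x(y)=P(Y_0\le y\mid X=x).$$

The **sharp identified set** $B^*$ consists of all $\beta\in B$ for which some $\Lambda$, and some law of $(X,U,C)$ with $U$ independent of $X$, reproduce the law of $(Y_0,D,X)$.

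Let $Y_1=Y_0$ if $D=1$ and $Y_1=\infty$ otherwise. Sakaguchi's set $B_I$ consists of all $\beta\in B$ such that, for independent observations $i$ and $j$,
$$x_i'\beta\ge x_j'\beta\ \Rightarrow\ P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)\ge 1/2 .$$

### 2.2 Cycle Inequalities

A **cycle** is a finite list $(y_i,x_i,\tilde x_i)_{i=1}^q$ in $(0,\infty)\times\mathcal X^2$ such that, with $y_{q+1}=y_1$,
$$H_{x_i}(y_i)<L_{\tilde x_i}(y_{i+1}),\qquad i=1,\dots,q.\tag{2.1}$$
Let $B_C$ be the set of $\beta\in B$ that satisfy $\sum_i(x_i-\tilde x_i)'\beta>0$ for every cycle. For each sign of $\beta_1$, this set is convex.

**Theorem 2.1.** *For every data distribution, $B^*\subseteq B_C\subseteq B_I$.*

Cycles use only Peterson's bounds $L_x\le P(Y^*\le\cdot\mid x)\le H_x$. A compatible latent distribution must also dominate $dL_x$ as a measure (Crowder, 1991). Meeting this requirement is the main difficulty in proving sharpness.

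### 2.3 Characterization of the Sharp Identified Set

The following assumptions describe the data distributions at which we evaluate $B^*$. The researcher does not impose them: $B^*$ still allows every transformation, error distribution and censoring mechanism.

**Assumption 2.1.** *$\mathcal X\subset\mathbb Z\times\{0,1\}$ and $\beta_0=(1,b_0)$. The data are generated by*
$$T_0(Y^*)=X'\beta_0+U,\qquad T_0(C)=X'\beta_0+V,$$
*where $T_0$ is an increasing bijection from $[0,\infty]$ onto $[-\infty,\infty]$, and $(U,V)$ is independent of $X$.*

The variables $U$ and $V$ may be dependent, and $V=-\infty$ means dropout at entry. Let $\pi=P(V<U)$ be the censoring rate. Let $K$ be the distribution function of $U$ given $D=1$, and $M$ that of $V$ given $D=0$.

**Assumption 2.2.** *$K$ has a positive, strictly log-concave, $C^2$ density $\kappa$. Moreover,*
$$M(t)=m_0+\int_{-\infty}^t r(s)\kappa(s)\,ds,$$
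*where $m_0>0$ and $r$ is nonnegative, nondecreasing and $C^2$.*

Thus some units leave at entry, and afterwards the ratio of censorings to failures does not fall with time. We call the case $M\equiv1$ **pure dropout**. It covers normal, logistic and extreme-value errors, with a retention probability that is constant, logit or probit in $U$. Assumption 2.2 also covers Weibull durations subject to random dropout and then to independent Weibull censoring with at least as large a shape parameter.

We hold $(K,M)$ fixed and vary $\pi$ over $(0,\pi^*)$, where $\pi^*=1/(1+m_0)\ge1/2$. Put $\delta=\pi/(1-\pi)$ and define
$$G_\delta(t)=K^{-1}\big(K(t)+\delta M(t)\big),\qquad \gamma_\delta(t)=\min_{j\in\mathbb Z}\{G_\delta(t+j)-j\},\tag{2.2}$$
with $K^{-1}(p)=\infty$ for $p\ge1$. The quantity $G_\delta(t)-t$ is the horizontal distance between Peterson's bounds. The minimum over $j$ moves each comparison to the most informative grid point.

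A **lift** is an increasing homeomorphism $g$ of $\mathbb R$ with $g(t+1)=g(t)+1$. Its **rotation number** is $\rho(g)=\lim_n g^n(0)/n$, where $g^n$ denotes the $n$-th iterate. Lemma A.1 shows that $\gamma_\delta$ is a lift. Define
$$\underline b(\pi)=-\rho(\gamma_\delta-b_0),\qquad \overline b(\pi)=\rho(\gamma_\delta+b_0).\tag{2.3}$$
We call $\pi$ **locked** if both functions are constant on a neighborhood of $\pi$.

The last assumption requires the two treatment arms to overlap. The origin of $X_1$ may be chosen freely.

**Assumption 2.3.** *For some $\bar\pi$ with $\pi<\bar\pi<\pi^*$, the support $\mathcal X$ contains $(0,0)$ and the points $(-j,1)$ for all integers $j\in[\underline b(\bar\pi)-1,\overline b(\bar\pi)+1]$.*

**Theorem 2.2.** *Suppose that Assumptions 2.1–2.3 hold.*

*(a) The bounds (2.3) are sharp:*
$$\{1\}\times\big((\underline b,\overline b)\setminus\mathbb Q\big)\ \subseteq\ B^*\ \subseteq\ B_C\ \subseteq\ \{1\}\times[\underline b,\overline b].$$

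*(b) If $\pi$ is locked, then $B_C=\{1\}\times(\underline b,\overline b)$.*

*(c) Under pure dropout, $B^*\supseteq\{1\}\times(\underline b,\overline b)$, with equality if $\pi$ is locked.*

In particular, once the arms overlap, widening the support of $X_1$ does not improve the bounds.

**Remark 2.1.** The bounds survive three changes, as Appendix B verifies.

1. We may add any further censoring, however it depends on $(X,U)$, after a certain finite time. This covers administrative censoring.
2. We may spread the dropout at entry continuously over sufficiently early times.
3. If $T_0$ is a $C^\infty$ diffeomorphism of $(0,\infty)$ onto $\mathbb R$, we may require in the definition of $B^*$ that $\Lambda$ be a $C^\infty$ diffeomorphism and that $U$ have a density.

### 2.4 Dependence on the Degree of Censoring

**Theorem 2.3.** *Suppose that Assumption 2.2 holds.*

*(a) The function $\overline b$ is continuous and nondecreasing, and maps $(0,\pi^*)$ onto $(b_0,\infty)$. As $\pi\to0$, $\overline b(\pi)-b_0$ is of exact order $\pi$.*

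*(b) It takes each rational value in its range on an interval of positive length, and each irrational value at a single point.*

*(c) The mirror images of (a) and (b) hold for $\underline b$. The locked rates form an open set of full Lebesgue measure in $(0,\pi^*)$, and at each of them both bounds are rational.*

The plateaus come from the minimum in (2.2). Where the best grid point changes, $\gamma_\delta$ has a corner. No iterate of a map with such a corner is a translation, and so its periodic orbits persist over an interval of parameters.

The next result leaves Assumptions 2.1 and 2.2 behind. It shows that the bounds are constant on open sets of data distributions.

**Theorem 2.4.** *Let $P$ satisfy Assumptions 2.1–2.3 with a locked rate $\pi$. There is $\eta>0$ with the following property. Let $\tilde P$ be any data distribution with covariate support $\mathcal X$ such that*
$$\max_{x\in\mathcal X}\ \sup_{\mathcal E}\big|\tilde P\big((Y_0,D)\in\mathcal E\mid x\big)-P\big((Y_0,D)\in\mathcal E\mid x\big)\big|\le\eta .$$
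*Then the sets $B^*$ and $B_C$ of $\tilde P$ satisfy all the conclusions that Theorem 2.2 gives for $P$, with the same two rational endpoints.*

## 3 Inference

Given an i.i.d. sample of size $n$, let $\hat L_x$ and $\hat H_x$ be the empirical versions of $L_x$ and $H_x$. Let $n_*$ be the size of the smallest covariate cell, and put
$$e_n=\sqrt{\log(4|\mathcal X|/\alpha)/(2n_*)} .$$
Define $\widehat{CS}_n$ in the same way as $B_C$, replacing (2.1) by
$$\hat H_{x_i}(y_i)+2e_n<\hat L_{\tilde x_i}(y_{i+1}).\tag{3.1}$$
If $n_*=0$, set $\widehat{CS}_n=B$.

At most $n+1$ values of $y$ matter. Checking a given $\beta$ therefore amounts to searching a finite graph for a cycle of nonpositive weight, which takes polynomial time. No tuning parameter is involved.

**Theorem 3.1.** *Fix $\alpha\in(0,1)$.*

*(a) For every data distribution and every $n$, $P(B^*\subseteq\widehat{CS}_n)\ge1-\alpha$.*

*(b) For every $\tilde P$ as in Theorem 2.4, with $\eta$ small enough, there are $A,c>0$ such that*
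$$\tilde P\big(\widehat{CS}_n=\{1\}\times(\underline b,\overline b)\big)\ge1-Ae^{-cn}.$$

*(c) Under Assumptions 2.1–2.3, let only $\pi$ vary, over a compact interval $\Pi\subset(0,\bar\pi)$. Put $\hat b_n=\sup\{b:(1,b)\in\widehat{CS}_n\}$. For some $A$,*
$$\sup_{\pi\in\Pi}P_\pi\big(|\hat b_n-\overline b(\pi)|>A/\log n\big)\to0 .$$

*(d) In the setting of (c), suppose that there is pure dropout and that $\overline b$ is not constant on $\Pi$. For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde b_n}\ \sup_{\pi\in\Pi}P_\pi\big(|\tilde b_n-\overline b(\pi)|\ge c/\log n\big)\ge1/2,$$
*where the infimum is over all estimators. Parts (c) and (d) have identical counterparts for $\underline b$.*

By part (b), at almost every censoring rate the confidence interval eventually adds no width for sampling error. Part (d) shows that this cannot hold uniformly. The obstruction lies at the left ends of the plateaus.

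## 4 Numerical Examples

The calculations for this section are in Appendix D.

### 4.1 A Proportional Odds Model

Take pure dropout, $K(t)=1/(1+9^{-t})$, and an integer $b_0$. For every integer $q\ge1$,
$$B^*=\{1\}\times\Big(b_0-\frac1q,\ b_0+\frac1q\Big)\quad\text{if}\quad \frac4{4+5q+\sqrt{9q^2+16}}<\pi<\frac1{2q+1}.\tag{4.1}$$

**Table 1: Half-widths of the sharp set and of $B_I$**

| Censoring rate (rounded) | $B^*$ | $B_I$ |
|---|---|---|
| 0.1091–0.1111 | 1/4 | 1 |
| 0.1387–0.1429 | 1/3 | 1 |
| 0.1886–0.2000 | 1/2 | 1 |
| 0.2857–0.3333 | 1 | $\infty$ from 0.2929 on |

The last plateau also illustrates Theorem 2.4. Let $U\sim K$, and let the dropout probability $P(C=0\mid X,U)$ be any function with values in $[0.30,0.33]$. Then $B^*$ is exactly $\{1\}\times(b_0-1,b_0+1)$, while $B_I=B$.

### 4.2 The Role of Early Dropout

Some early censoring is essential to the staircase. In the numerical designs of Sakaguchi (2021, Section 4.1), censoring near time zero is negligible relative to failure near time zero on enough of the support. Cycles placed near zero then give $B^*=B_C=\{(1,3)\}$ in all nine cells of his Table 1, where the reported intervals are as wide as $[1.5,5]$. This is identification from very short durations, in the spirit of Ridder (1990) and Abbring and Ridder (2015).

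## 5 Concluding Remarks

Using all the information in censored durations refines the covariate grid to the set of all rational numbers, and the sharp bounds still stick. Exact recovery and a logarithmic minimax rate are both consequences.

Our formula covers two covariates under Assumptions 2.1–2.3, together with the extensions in Remark 2.1 and Theorem 2.4. For other distributions, $B_C$ and its confidence set remain valid, but we do not claim that they are sharp. Plateaus can also be narrow, in which case exact recovery needs a very large sample.

# Appendix

We measure time on the scale $t=T_0(y)$, keep the names $L_x$ and $H_x$, and write $v_x=x'\beta_0$. A lift $g$ is **conjugate to translation by $b$** if $g(h(z))=h(z+b)$ for some lift $h$. We use the following published facts; (R1)–(R3) are in Katok and Hasselblatt (1995, Ch. 11).

- **(R1)** The rotation number is monotone, continuous in the uniform norm, and invariant under conjugation. Also, $|g^n(t)-t-n\rho(g)|\le1$.
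- **(R2)** $\rho(g)>p/q$ if and only if $g^q(t)>t+p$ for all $t$. The same holds with both inequalities reversed.
- **(R3)** If $\rho(g)$ is irrational and $\eta>0$, then $\rho(g-\eta)<\rho(g)<\rho(g+\eta)$.
- **(R4)** Let $g$ be $C^3$ with positive derivative on $[a,a+1]$, with different derivatives at the two ends, and let $\rho(g)$ be irrational. Then $g$ is conjugate to translation by $\rho(g)$ (Denjoy's theorem; Herman, 1979, Ch. VI). Its invariant measure is singular, so that $h'=0$ almost everywhere (Dzhalilov and Khanin, 1998).

Throughout, $g_\delta=\gamma_\delta+\omega$ with $\omega\in\{b_0,-b_0\}$, and $\varrho(\delta)=\rho(g_\delta)$. Fractions $p/q$ are in lowest terms, with $q\ge1$.

## A Proofs of Theorems 2.1 and 2.3

**Proof of Theorem 2.1.** Let $(\Lambda,\beta,U)$ be compatible with the data, and put $A_y=\{z:\Lambda(z)\le y\}$. By Peterson's bounds and (2.1),
$$P(U\in A_{y_i}-x_i'\beta)<P(U\in A_{y_{i+1}}-\tilde x_i'\beta).$$
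Lower subsets of $\mathbb R$ are ordered by inclusion, so $A_{y_i}\subsetneq A_{y_{i+1}}+(x_i-\tilde x_i)'\beta$. Going around the cycle gives
$$A_{y_1}\subsetneq A_{y_1}+\sum_i(x_i-\tilde x_i)'\beta .$$
Hence the sum is positive, and $\beta\in B_C$.

If $\beta\notin B_I$, some pair has $x_i'\beta\ge x_j'\beta$ and $P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)<1/2$. Then $Y_{1i}$ does not stochastically dominate $Y_{0j}$, so $H_{x_j}(y)<L_{x_i}(y)$ for some $y$. This cycle of length one excludes $\beta$ from $B_C$. ∎

**Lemma A.1.** *Let $0<\delta<1/m_0$, $G=G_\delta$ and $c_0=m_0/\max\kappa$.*

*(i) There is a unique $a$ with $G(a+1)=G(a)+1<\infty$. On $[a,a+1]$ we have $\gamma_\delta=G$, which is $C^3$ with $G'>0$ and $G'(a)<1<G'(a+1)$.*

*(ii) $\gamma_{\delta+\eta}\ge\gamma_\delta+c_0\eta$ for $\eta>0$. This also holds at $\delta=0$, where $\gamma_0=\mathrm{id}$. Moreover, $\gamma_\delta(t)$ is Lipschitz in $(t,\delta)$ for $\delta$ in compact subsets of $(0,1/m_0)$.*

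*(iii) Under pure dropout, $G$ is strictly convex where it is finite.*

*Proof.* (i) $G$ is finite on a half-line $(-\infty,t^*)$ with $t^*<\infty$. The function $G(t)-t$ is positive, and it tends to infinity at both ends because $m_0>0$. Let $\psi=-\kappa'/\kappa$, which is strictly increasing. Then
$$G'=\frac{(1+\delta r)\kappa}{\kappa\circ G},\qquad \frac{G''}{G'}=\frac{\delta r'}{1+\delta r}-\psi+(\psi\circ G)G'.\tag{A.1}$$
Thus $G''>0$ wherever $G'=1$. It follows that $G(t)-t$ has exactly one critical point, with negative derivative before it and positive derivative after it. Exactly one of its sublevel sets is an interval $[a,a+1]$ of length one, and (i) follows.

(ii) Where $G$ is finite, $\partial G/\partial\delta=M/(\kappa\circ G)\ge c_0$, which gives the inequality. By the implicit function theorem, $a$ is continuous in $\delta$. The pairs $(t,\delta)$ with $t\in[a,a+1]$ therefore stay in a compact subset of the open set on which $G$ is smooth. Together with $\gamma_{\delta+\eta}\le G_{\delta+\eta}$, this gives the Lipschitz property.

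(iii) When $r=0$, (A.1) reads $G''/G'=\kappa\,(\phi\circ G-\phi)$ with $\phi=(1/\kappa)'$. This is positive because $1/\kappa$ is strictly convex. ∎

By (i) and the chain rule, $g_\delta^q$ is smooth except at the points $t$ with $g_\delta^i(t)\in a+\mathbb Z$ for some $0\le i<q$. At each such **corner**, the left derivative strictly exceeds the right derivative.

**Proof of Theorem 2.3.** It suffices to study $\varrho$ on $(0,1/m_0)$.

(a) Continuity and monotonicity follow from (R1) and Lemma A.1. As $\delta\to0$,
$$c_0\delta\le\gamma_\delta-\mathrm{id}\le\max_{[0,1]}(G_\delta-\mathrm{id})=O(\delta).$$
For any $z>0$, we have $\gamma_\delta>\mathrm{id}+z$ once $\delta m_0>\sup_t\{K(t+z)-K(t)\}$. This supremum is less than one, so $\varrho\to\infty$ as $\delta\to1/m_0$.

(b) Fix $p/q>\omega$ and let $\Phi_\delta=g_\delta^q-\mathrm{id}-p$. Its minimum and maximum are continuous and strictly increasing in $\delta$. By (R2), $\varrho^{-1}(p/q)=[\delta_-,\delta_+]$, where
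$$\max\Phi_{\delta_-}=0=\min\Phi_{\delta_+}.\tag{A.2}$$
The function $\Phi_{\delta_-}$ has a corner, so it is not identically zero. Hence $\delta_-<\delta_+$. The claim about irrational values follows from (R3) and Lemma A.1(ii).

(c) A monotone function has a finite derivative almost everywhere, and the plateaus have countably many endpoints. It therefore suffices to show that $\varrho$ has no finite derivative where $\rho=\varrho(\delta)$ is irrational.

Let $g=g_\delta$, take $h$ from (R4), and let $q\to\infty$ along fractions with $|\rho-p/q|<q^{-2}$. Define
$$J_\theta=h([\theta,\theta+1/q]),\qquad \Sigma_q=\inf_\theta\sum_{i=1}^q|g^iJ_\theta|^{-1}.$$
The intervals $[\theta+ip/q,\theta+(ip+1)/q]$, $1\le i\le q$, tile the circle. For $z$ in the $i$-th of them, $g^iJ_\theta\subseteq h([z-2/q,z+2/q])$. By Fatou's lemma and $h'=0$ almost everywhere,
$$\frac{\Sigma_q}{q^2}\ge\int_0^1\frac{dz}{q\{h(z+2/q)-h(z-2/q)\}}\longrightarrow\infty.\tag{A.3}$$

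The intervals $g^iJ_\theta$, $0\le i<q$, cover each point of the circle at most three times. Let $\log A$ be three times the total variation of $\log g'$ on the circle. For $i\le q$, the oscillation of $\log(g^i)'$ on $J_\theta$ is then at most $\log A$. Thus every interval $I\subseteq J_\theta$ satisfies
$$|I|/|J_\theta|\ge A^{-1}|g^iI|/|g^iJ_\theta|.\tag{A.4}$$

Put $\eta=2A/\Sigma_q$ and $\tilde g=g_{\delta+\eta/c_0}\ge g+\eta$. The points $z_i=g^{-i}\tilde g^i(h(\theta))$ increase with $i$, and $g^i[z_{i-1},z_i]$ has length at least $\eta$. If $z_q\in J_\theta$, summing (A.4) over these intervals gives $1\ge\eta\Sigma_q/A=2$, a contradiction.

Hence $\tilde g^q(h(\theta))>h(\theta+q\rho+1/q)$ for every $\theta$, and so $\rho(\tilde g)\ge\rho+q^{-2}$. The corresponding difference quotient of $\varrho$ is at least $c_0\Sigma_q/(2Aq^2)$, which diverges by (A.3). ∎

## B Proofs of Theorems 2.2 and 2.4

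Let $N_x=H_x-L_x$. The first lemma holds for any data distribution.

**Lemma B.1.** *Let $h$ be an increasing homeomorphism of $\mathbb R$, let $\beta\in B$, and let $Q$ be a finite measure on $\mathbb R$. Put $Q_x(t)=Q\{u:h(x'\beta+u)\le t\}$. Suppose that, for each $x$, the function $Q_x-L_x$ is nondecreasing and*
$$S_x(t)=N_x(t-)-Q_x(t)+L_x(t)$$
*has a positive infimum on every half-line $[t_0,\infty)$. Then $\beta\in B^*$.*

*Proof.* As $t\to\infty$, each $S_x(t)$ tends to $w=1-Q(\mathbb R)>0$. The function
$$S(u)=\min_x\inf_{z\ge u}S_x(h(x'\beta+z))$$
is positive and nondecreasing, with limit $w$. Thus $W(u)=(1+e^{-u})^{-1}\int_{u-1}^uS$ increases from $0$ to $w$, and $W<S$.

Under the probability measure $Q+dW$, the variable $h(x'\beta+u)$ has distribution function $L_x+E_x$. Here $E_x$ is nondecreasing, has total mass $N_x(\infty)$, and satisfies $E_x(t)<N_x(t-)$ for every real $t$.

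Given $X=x$, generate a latent time $t^*$ as follows. With probability $L_x(\infty)$, draw $t^*$ from the normalized measure $dL_x$ and leave it uncensored. Otherwise draw $\xi$ uniformly on $(0,N_x(\infty))$, set $t^*=E_x^{-1}(\xi)$, and censor at $N_x^{-1}(\xi)$. The censoring time is strictly earlier, since $N_x(t^*-)>E_x(t^*)\ge\xi$.

This reproduces the data. The error $h^{-1}(t^*)-x'\beta$ has law $Q+dW$ for every $x$, and the transformation is $T_0^{-1}\circ h$. ∎

**Lemma B.2.** *Let $\tilde\gamma\ge\mathrm{id}$ be a piecewise $C^1$ lift, and let $0\le\tilde\delta<\delta$. Put $R=(K\circ\tilde\gamma)'/\kappa$, and suppose that*
$$F(t):=\int_{-\infty}^t\max\{1,R\}\,\kappa\ \le\ K(t)+\tilde\delta M(t)\quad\text{for all }t.\tag{B.1}$$
*Suppose also that $\tilde\gamma+b_0$ is conjugate to translation by $b$, or that $\tilde\gamma-b_0$ is conjugate to translation by $-b$. Then Lemma B.1 applies to $\beta=(1,b)$, with $S_x\ge(1-\pi)(\delta-\tilde\delta)m_0$.*

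*Proof.* Let $h$ be the conjugacy, and let $Q$ be the image of $(1-\pi)\,dF$ under $h^{-1}$. In the first case, $h(x'\beta+u)-v_x$ equals $h(u)$ if $x_2=0$ and $\tilde\gamma(h(u))$ if $x_2=1$. In the second case, use the transformation $h(\cdot-b)+b_0$. This gives the same two expressions with the arms exchanged.

In both cases, $Q_x(t+v_x)/(1-\pi)$ is either $F(t)$ or $F(\tilde\gamma^{-1}(t))$. Both measures dominate $dK$, because $dF$ dominates $dK$ and $d(K\circ\tilde\gamma)$. Both functions are at most $K+\tilde\delta M$, because $\tilde\gamma^{-1}\le\mathrm{id}$. Finally,
$$L_x(t+v_x)=(1-\pi)K(t),\qquad N_x(t+v_x)=(1-\pi)\delta M(t),$$
and $M\ge m_0$. ∎

The function $\tilde\gamma-\mathrm{id}$ is nonnegative and periodic, and $\kappa$ is log-concave. Hence, almost everywhere,
$$R(t+1)\le R(t).\tag{B.2}$$

**Proof of Theorem 2.2.**

*Step 1: outer bounds.* Under Assumption 2.1,
$$H_x(t)<L_{\tilde x}(\tilde t)\iff G_\delta(t-v_x)<\tilde t-v_{\tilde x}.\tag{B.3}$$
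By (R1) and (R3), there are arbitrarily small $\eta>0$ for which $\rho(g_\delta+\eta)$ is a rational number $p/q$. By (R2), there is an orbit $s_{i+1}=g_\delta(s_i)+\eta$, $i\in\mathbb Z$, with $s_{i+q}=s_i+p$.

Put $n_i=\lfloor s_i-a\rfloor$ and $k_i=n_{i+1}-n_i$. Then $\sum_{i=1}^qk_i=p$, and Lemma A.1(i) gives
$$G_\delta(s_i-n_i)=s_{i+1}-n_i-\omega-\eta.\tag{B.4}$$
Since $|s_{i+1}-s_i-k_i|<1$, (R2) gives $|k_i-p/q|\le1$. For small $\eta$, Assumption 2.3 therefore places the following covariate values in $\mathcal X$.

- For $\omega=b_0$, take $t_i=s_i-n_i$, $x_i=(0,0)$ and $\tilde x_i=(-k_i,1)$. By (B.3) and (B.4), this is a cycle. It requires $\beta_2<(p/q)\beta_1$.
- For $\omega=-b_0$, take $t_i=s_i-n_{i-1}+b_0$, $x_i=(k_{i-1},1)$ and $\tilde x_i=(0,0)$. This is also a cycle. It requires $-\beta_2<(p/q)\beta_1$.

The two fractions exceed $b_0$ and $-b_0$, respectively. Adding the two inequalities thus gives $\beta_1=1$. Letting $\eta\to0$ gives $\underline b\le\beta_2\le\overline b$.

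If $\pi$ is locked, Lemma A.1(ii) gives $\rho(g_\delta+\eta)=\rho(g_\delta)$ for small $\eta$. Two fixed cycles then imply $\beta_1=1$ and $\underline b<\beta_2<\overline b$.

*Step 2: irrational coefficients.* The value $b=b_0$ is covered by Lemma B.2 with $\tilde\gamma=\mathrm{id}$ and $\tilde\delta=0$.

Let $b\ne b_0$ be an irrational number in $(\underline b,\overline b)$. By Theorem 2.3, one of the two bounds equals $b$ at some $\tilde\delta\in(0,\delta)$. Take $\tilde\gamma=\gamma_{\tilde\delta}$, with corner $\tilde a$. The required conjugacy exists by (R4), so it remains to check (B.1).

On $(\tilde a,\tilde a+1)$ we have $R=1+\tilde\delta r\ge1$. By (B.2), $R\ge1$ on $(-\infty,\tilde a+1)$. On that half-line, therefore,
$$F=K\circ\tilde\gamma\le K+\tilde\delta M .$$
For almost every $t>\tilde a+1$, choose $j\ge1$ with $t-j\in(\tilde a,\tilde a+1)$. By (B.2) and the monotonicity of $r$,
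$$R(t)\le1+\tilde\delta r(t-j)\le1+\tilde\delta r(t).$$
Hence $F'\le(K+\tilde\delta M)'$ beyond $\tilde a+1$, and (B.1) holds everywhere. This proves (a). Part (b) follows from Step 1 and the convexity of $B_C$.

*Step 3: rational coefficients under pure dropout.* Let $\omega<p/q<\varrho(\delta)$. Take $\tilde\delta=\delta_+<\delta$ from (A.2), and write $g=g_{\tilde\delta}$. We modify $g$ so that all its orbits are periodic.

We have $g^q\ge\mathrm{id}+p$, with equality at some $s$. A minimum cannot occur at a corner, so the set $O=\{g^i(s)+n:i,n\in\mathbb Z\}$ avoids $\tilde a+\mathbb Z$. Modulo one, $O$ has $q$ gaps, which $g$ permutes cyclically.

Let $J=[t_-,t_+]$ be the gap containing $\tilde a$. By Lemma A.1(iii), $g$ is convex on the other $q-1$ gaps. Hence $g^{q-1}:gJ\to J+p$ is increasing and convex. Define a lift $\tilde g$ by
$$\tilde g(t)=g^{-(q-1)}(t+p)\ \text{ on }J+\mathbb Z,\qquad \tilde g=g\ \text{ elsewhere}.$$
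Then $\tilde g\le g$, $\tilde g$ is concave on $J$, and $\tilde g^q=\mathrm{id}+p$. The lift $h$ defined by $h^{-1}=q^{-1}\sum_{i=0}^{q-1}\tilde g^i$ conjugates $\tilde g$ to translation by $p/q$.

Put $\tilde\gamma=\tilde g-\omega$. It exceeds the identity off $J+\mathbb Z$ and at the ends of $J$, hence everywhere by concavity. The function $E=K\circ\tilde\gamma-K$ satisfies $0<E\le\tilde\delta$, with equality on $[t_+,t_-+1]$.

For $0<e\le\tilde\delta$, we have $\{E\ge e\}=\{\tilde\gamma\ge G_e\}$. Since $\tilde\gamma$ is concave on $J$ and $G_e$ is convex, this set meets $J$ in an interval containing $t_+$. Likewise, it meets $J+1$ in an interval containing $t_-+1$. Thus $E$ is nondecreasing on $[t_-,t_-+1]$ and nonincreasing on $[t_+,t_++1]$.

Since $E'=(R-1)\kappa$, (B.2) extends these two statements to $(-\infty,t_-+1]$ and $[t_+,\infty)$. The positive variation of $E$ is therefore $\tilde\delta$, which gives (B.1). Lemma B.2, Step 2 and part (b) now yield (c). ∎

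**Proof of Theorem 2.4.** The two fixed cycles of Step 1 involve finitely many strict inequalities. They remain cycles under $\tilde P$ for small $\eta$, which gives the outer inclusion.

Choose $\zeta\in(0,\delta)$ so that both bounds are constant on $[\delta-\zeta,\delta]$. Every $\tilde\delta$ used in Steps 2 and 3 is then below $\delta-\zeta$. Hence $S_x\ge(1-\pi)\zeta m_0$, uniformly over the coefficients considered.

For each $x$, add to $Q$ the pullback of $(d\tilde L_x-dL_x)^+$ under the map $u\mapsto h(x'\beta+u)$ of Lemma B.1. The added mass is at most $|\mathcal X|\eta$, and the new images dominate $d\tilde L_x$. Computed for $\tilde P$, each $S_x$ falls by at most $(|\mathcal X|+2)\eta$. Lemma B.1 applies for small $\eta$, and convexity again gives the claim for $B_C$. ∎

**Verification of Remark 2.1.**

1. For $\eta\le1$, the cycles of Step 1 use only times $t\le G_\delta(a+1)+1$, so later censoring leaves them intact. Extra censoring cannot shrink $B^*$: append to any compatible structure the conditional law of the extra censoring time given $(Y_0,D,X)$.

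2. Let $z=\max(\gamma_\delta-\mathrm{id})$, and replace $M$ by the continuous distribution function $\min\{M,AK(\cdot+z)\}$, where $A\ge\max\{1,2/\delta\}$. Lowering $H_x$ preserves cycles. Every construction above has $F-K\le K\circ\tilde\gamma\le K(\cdot+z)$. Hence
$$S_x(t+v_x)\ge(1-\pi)\min\{(\delta-\tilde\delta)m_0,\ K(t+z)\},$$
and Lemma B.1 still applies.

3. Let $b$ in Step 2 be Diophantine, as almost every $b$ is. Mollify $\tilde\gamma$ and add a constant that restores the rotation number. By (R3), this constant tends to zero with the bandwidth. By Scheffé's lemma, $F$ converges uniformly, so (B.1) holds with a slightly larger $\tilde\delta<\delta$. A $C^\infty$ circle diffeomorphism with Diophantine rotation number is $C^\infty$-conjugate to a rotation (Yoccoz, 1984). Thus $h$ is a smooth diffeomorphism, and $Q+dW$ has a density. ∎

## C Proof of Theorem 3.1

Let $\Delta_n=\max_x\max\{\|\hat L_x-L_x\|_\infty,\|\hat H_x-H_x\|_\infty\}$. Conditionally on the covariates, the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990) gives
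$$P(\Delta_n>e\mid X_1,\dots,X_n)\le4|\mathcal X|\exp(-2n_*e^2).\tag{C.1}$$

(a) With probability at least $1-\alpha$, we have $\Delta_n\le e_n$. On that event (3.1) implies (2.1), so $B^*\subseteq B_C\subseteq\widehat{CS}_n$.

(b) Let $L_x$ and $H_x$ refer to $P$, and write $B_C(\delta)$ for the cycle set defined by (B.3). Put
$$\zeta_n=\frac{2(\Delta_n+e_n)}{(1-\pi)m_0}.$$
Since $M\ge m_0$, inequality (2.1) at $\delta+\zeta_n$ implies (3.1), which in turn implies (2.1) at $\delta-\zeta_n$. For small $\zeta_n$, therefore,
$$B_C(\delta-\zeta_n)\subseteq\widehat{CS}_n\subseteq B_C(\delta+\zeta_n).\tag{C.2}$$
Apply (C.1) under $\tilde P$, and Hoeffding's inequality to $n_*$. Outside an event of exponentially small probability, $\Delta_n+e_n\le2\eta$. For small $\eta$, both outer sets in (C.2) then equal $\{1\}\times(\underline b,\overline b)$, by Theorem 2.2(b).

(c) Uniformly over $\Pi$, we have $\zeta_n\le n^{-1/4}$ with probability tending to one. By (C.2), it suffices to show that $\varrho(\delta+\eta)-\varrho(\delta)=O(1/\log(1/\eta))$ locally uniformly. Gorodetski and Kleptsyn (2024) prove such estimates in far greater generality, and our case is elementary.

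By Lemma A.1(ii), for some $A\ge1$ and all $\ell\ge1$,
$$0\le g_{\delta+\eta}^\ell(0)-g_\delta^\ell(0)\le(2A)^\ell\eta .$$
Take $\ell=\lfloor\log(1/\eta)/\log(2A)\rfloor$. Then (R1) gives $\varrho(\delta+\eta)-\varrho(\delta)\le3/\ell$.

(d) Choose $p/q$ strictly between the values of $\overline b$ at the ends of $\Pi$. The point $\delta_-$ of (A.2) corresponds to an interior point of $\Pi$. Let $Z$ be the zero set of $\Phi_{\delta_-}\le0$.

By Lemma A.1(iii), $\Phi_{\delta_-}$ is strictly convex between consecutive corners. So $Z$ consists of corners, is finite modulo one, and $\Phi_{\delta_-}\le-c\,\mathrm{dist}(\cdot,Z)$ for some $c>0$. Take $c<\min\{c_0,1\}$. By Lemma A.1(ii), the map $f=g_{\delta_--\eta}^q-p$ satisfies
$$f(t)\le t-c\{\mathrm{dist}(t,Z)+\eta\}.$$

Follow an orbit of $f$ between consecutive points $z_1<z_2$ of $Z$. In the right half, each step multiplies $z_2-t+\eta$ by at least $1+c$. In the left half, each step multiplies $t-z_1+\eta$ by at most $1-c$. The orbit therefore passes $z_1$ within $O(\log(1/\eta))$ steps.

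Consequently $f^\ell\le\mathrm{id}-1$ for some $\ell=O(\log(1/\eta))$, and
$$\varrho(\delta_-)-\varrho(\delta_--\eta)\ge\frac1{q\ell}\ge\frac{c_1}{\log(1/\eta)}$$
for some $c_1>0$.

Take $\eta=n^{-2}$. The two data distributions differ only in the probability of $D=0$, and by at most $\eta$. The laws of the two samples are thus within $1/n$ in total variation, while their upper bounds differ by at least $c_1/(2\log n)$. Under one of them, any estimator errs by at least $c_1/(4\log n)$ with probability at least $(1-1/n)/2$. Taking $\omega=-b_0$ treats $\underline b$. ∎

## D Calculations for Section 4

**Section 4.1.** Since $b_0$ is an integer, the bounds are $b_0\pm\rho(\gamma_\delta)$. We compute the ends (A.2) of the plateau on which $\rho(\gamma_\delta)=1/q$.

At $\delta_+$, a periodic orbit avoids the corners, and $\gamma_\delta^q$ has derivative one along it. Near its leftmost point $t$ in $(a,a+1)$, we have $\gamma_\delta^q=K^{-1}(K+q\delta)$. Hence $\kappa(t)=\kappa(t+1)$, so $t=-1/2$ and $q\delta_+=K(1/2)-K(-1/2)=1/2$.

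At $\delta_-$, the point $a$ is periodic, by the proof of Theorem 3.1(d). Thus $K(a+1)-K(a)=q\delta$. Symmetry of $K$ gives $G(-G(t))=-t$, so uniqueness of $a$ gives $a=-G(a+1)$. That is, $K(a)+K(a+1)=1-\delta$.

The odds of $K(a+1)$ are nine times those of $K(a)$, which yields
$$2(q^2-1)\delta^2-5q\delta+2=0 .$$
The only root with $K(a)>0$ is $4/(5q+\sqrt{9q^2+16})$. This proves (4.1).

For $B_I$, let $U$ and $\tilde U$ be independent with law $K$. Then
$$P(Y_{1i}<Y_{0j}\mid x_i,x_j)=(1-\pi)^2P(U-\tilde U<v_{x_j}-v_{x_i}).$$
At index difference one, the last probability is $9(8-\log9)/64$, so the product exceeds $1/2$ for $\pi\le0.217$. For $\pi\ge1-2^{-1/2}$, it does not exceed $1/2$ at any difference.

When all censoring occurs at entry, compatibility only requires that each latent law dominate $dL_x$. Dropout probabilities in $[0.30,0.33]$ therefore place $B^*$ between its values at $\pi=0.30$ and $\pi=0.33$, and these coincide. Also $P(Y_{1i}<Y_{0j}\mid x_i,x_j)\le0.49$, so $B_I=B$.

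**Section 4.2.** In Sakaguchi's designs, $v_x=x_1+3x_2$ and
$$Y^*=e^{v_x/2}\xi_1\xi_2,\qquad C=e^{\alpha_0}\xi_1^{\,c(x)}\xi_3,\qquad c(x)=(x_1-1)/2-x_2,$$
where the $\xi_i$ are independent unit exponentials. For $x_1\le2.5$ we have $c(x)<1$, and so $P(C\le y\mid x)\le ye^{-\alpha_0}\Gamma(1-c(x))$. Since $P(\xi_1\xi_2\le y)\sim y\log(1/y)$, it follows that
$$L_x(y)\sim H_x(y)\sim e^{-v_x/2}\,y\log(1/y)\qquad(y\to0).$$

Thus $t-v_x<\tilde t-v_{\tilde x}$ implies $H_x(\epsilon e^{t/2})<L_{\tilde x}(\epsilon e^{\tilde t/2})$ for all small $\epsilon$. Measure $X_1$ in grid units, with the origin at a support point in $[2,2.5]$. Step 1 of the proof of Theorem 2.2 then applies with $G=\mathrm{id}$. All the covariate values it uses lie in the support and have $x_1\le2.5$. Both bounds equal the true coefficient. ∎
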